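\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\textsc{Theorem}}[section]
\newtheorem{proposition}[theorem]{\textsc{Proposition}}
\newtheorem*{definition*}{\textsc{Definition}}
\newcommand{\Rev}{\mathcal{R}}

\title{\bfseries The Just-in-Time Liquidity Threshold in Decentralized Exchanges: A Short Proof by Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the threshold theorem of Capponi, Jia, and Zhu. In their model of a constant product pool with one just-in-time (JIT) liquidity provider, either this provider never lowers the fee revenue of passive providers, or it does so exactly when the uninformed trader's private value shock is below a threshold. We split the change in revenue into two terms and factor each of them. The theorem, including the explicit threshold under certain arrival, is then read off from the factors. The proof is self-contained and covers every positive fee rate and arrival probability. It uses no differentiation once the agents' problems are solved.
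\end{abstract}

\section{Introduction}

The depth of a decentralized exchange depends on what its liquidity providers (LPs) earn. Passive LPs leave their coins in the pool and rely on fees from uninformed orders to cover their losses to informed ones. A just-in-time (JIT) LP joins the pool for a single order that it has already seen. It takes part of the fee on that order, but the prospect of a deeper pool also leads traders to send larger orders.

Which effect is stronger? The main theorem of \citet[Theorem 3.3]{CJZ} answers this question for a constant product pool with fee rate $f$ and one JIT LP who arrives with probability $\pi$. Among the private value shocks that admit a non-trivial equilibrium, those for which passive revenue falls, if there are any, are exactly those below a threshold. For $\pi=1$ and $f>0$, the threshold is $(\sqrt f+\sqrt{1+f})^2$.

We prove this theorem by factoring. In suitable coordinates, the change in passive revenue is $f(G-\pi L)$ for two explicit functions $G$ and $L$ of the order size. The term $G$ is a product of three nonnegative, nondecreasing factors. The term $L$ decreases to zero at an explicit order size and is negative afterwards. Thus the change in revenue crosses zero at most once. When $\pi=1$, one factor of $G$ vanishes, and the root of $L$ gives the threshold.

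\subsection{Literature Review}

The only earlier proof we know is that of \citet{CJZ}. They invert the revenue earned without a JIT LP, which reduces the problem to the monotonicity of $M_T\cdot(2+V^2+V\sqrt{4+V^2})$, where $M_T$ is the trader's marginal proceeds and $V$ is the volume on which passive LPs earn fees. Their Lemma A.13 establishes this by comparing logarithmic derivatives, using four auxiliary random variables, two covariance inequalities, and Jensen's inequality. A growth estimate at infinity then gives a crossing. The value of the threshold at $\pi=1$ requires a second argument, based on the slope of the JIT LP's best response (their Proposition A.14). Here, two algebraic identities replace all of these steps.

The model, the equilibrium formulas that we rederive in Proposition \ref{prop:eq}, and the use of the order size as a parameter are due to \citet{CJZ}. Describing a swap by the square root of the price is standard; see \citet{Uniswap}. Our formula for $G$ is an instance of the classical remainder formula for linear interpolation. The contribution of this note is the decomposition into $G$ and $L$, and the observation that their factors settle the theorem.

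In related work, \citet{Trotti} study the optimal JIT position for a given swap in a concentrated liquidity pool. The threshold considered here depends on how the size of the swap responds to JIT liquidity.

\subsection{Institutional Details}

Pending orders on a public blockchain can be read before they execute. A JIT LP can therefore place a deposit immediately ahead of a swap and a withdrawal immediately behind it, in the same block. Since fees are divided in proportion to liquidity, this dilutes the passive LPs. \citet{WanAdams} describe the practice on Uniswap.

\section{Model}

We recall the part of the model of \citet{CJZ} on which the theorem depends. The theorem compares fee revenues from uninformed trading per unit of passive liquidity. Informed trading and the passive LPs' participation decision do not enter this comparison.

\subsection{Automated Market Maker}

A risky coin worth $p>0$ trades against a stable coin worth $1$. A pool of depth $d$ pays $pdr/(d+r)$ stable coins for $r$ risky coins, and $ds/(pd+s)$ risky coins for $s$ stable coins. On top of the input, the trader pays a proportional fee $f>0$, which the LPs share pro rata.\footnote{If $f=0$, all fee revenues vanish and the first alternative of Theorem \ref{thm:main} holds trivially. The original statement asserts the formula for $\zeta^\star(f,1)$ under the proviso $\underline{\zeta}(f,1)<(\sqrt f+\sqrt{1+f})^2$. This proviso fails at $f=0$, and our proof shows that it holds for every $f>0$.}

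\subsection{Sequential Game}

Passive LPs first supply depth $d_P>0$. An uninformed trader, who values the risky coin at either $p/\zeta_U$ or $\zeta_Up$ with $\zeta_U>1+f$, then submits an order worth $\mu pd_P$ at market prices. With probability $\pi$, a JIT LP sees the order and adds depth $\nu d_P$, where $\nu\geq0$ is its choice. The swap executes and the JIT LP withdraws. Finally, an arbitrageur restores the pool's price by a reverse trade, paying the fee to the passive LPs.

\subsection{Strategies and Utilities}

We measure values in units of $pd_P$. In either direction of trade, the market value of the swap's output is
\[
\delta(\mu,\nu)=\frac{\mu}{1+\mu/(1+\nu)}.
\]
Since $\delta\leq\mu$, trading against one's own valuation makes a loss. Hence the trader can gain only by selling when his valuation is low and buying when it is high. The utilities of the JIT LP and the trader, and the passive LPs' expected per-unit fee revenue, are
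\begin{align*}
u_J&=\frac{\nu}{1+\nu}\bigl((1+f)\mu-\delta(\mu,\nu)\bigr),\\
u_T&=(1-\pi)\,\delta(\mu,0)+\pi\,\delta(\mu,\nu)-\frac{1+f}{\zeta_U}\,\mu,\\
\Rev&=f\left[(1-\pi)\bigl(\mu+\delta(\mu,0)\bigr)+\pi\,\frac{\mu+\delta(\mu,\nu)}{1+\nu}\right].
\end{align*}
Here $u_T$ is a seller's utility. A buyer's utility is $\zeta_Uu_T$, so both choose the same $\mu$.

The game is solved by backward induction. After a small order, the JIT LP has no optimal deposit, because it always prefers a larger one. As in \citet{CJZ}, a \emph{non-trivial} equilibrium with $\pi>0$ has a positive order to which the JIT LP has a finite best response. Our argument holds whatever deposits are assigned to the small orders off the equilibrium path. We write $\Rev(\pi)$ for the equilibrium value of $\Rev$.

\section{The Effect of Just-in-Time Liquidity on Passive Fee Revenue}

We first describe the equilibrium in terms of $x=1+\mu$. Given $f$ and $\pi$, define positive functions $y,w,z$ of $x\geq1$ by
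\begin{equation}\label{eq:vars}
y^2=\frac{x}{1+f},\qquad w^2=\frac{2xy}{x+1},\qquad \frac1{z^2}=\frac{1-\pi}{x^2}+\frac{\pi}{w^2},
\end{equation}
and let
\[
h(u)=u-\frac1u,\qquad \underline{\zeta}(f,\pi)=\frac{2(1+f)^3}{2+\pi f(3+f)}.
\]

\begin{proposition}\label{prop:eq}
Let $f>0$ and $\pi\in(0,1]$. The equation $\zeta_U=(1+f)z^2$ defines an increasing bijection from $x\in(1+f,\infty)$ to $\zeta_U\in(\underline{\zeta}(f,\pi),\infty)$. For each such $\zeta_U$, the non-trivial equilibrium outcomes at arrival probabilities $\pi$ and $0$ are unique, and:
\begin{itemize}
\item At arrival probability $\pi$, the order size is $x-1$ and $\Rev(\pi)=f\,[(1-\pi)h(x)+\pi h(y)]$.
\item At arrival probability $0$, the order size is $z-1$ and $\Rev(0)=f\,h(z)$.
\end{itemize}
\end{proposition}

A swap that moves the square root of the pool's price by a factor $u$ earns the passive LPs $fh(u)$. This factor is $x$ when the JIT LP fails to arrive, $y$ when it arrives, and $z$ in a market that has no JIT LP.

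\begin{definition*}
The JIT LP \emph{complements} the passive LPs if $\Rev(\pi)\geq\Rev(0)$, and \emph{crowds them out} otherwise.
\end{definition*}

\begin{theorem}[Capponi, Jia, and Zhu]\label{thm:main}
For every $f>0$ and $\pi\in(0,1]$, one of two alternatives holds:
\begin{itemize}
\item Complementing occurs for every $\zeta_U>\underline{\zeta}(f,\pi)$.
\item There is a threshold $\zeta^\star(f,\pi)>\underline{\zeta}(f,\pi)$ such that crowding out occurs for $\underline{\zeta}(f,\pi)<\zeta_U<\zeta^\star(f,\pi)$ and complementing occurs for $\zeta_U\geq\zeta^\star(f,\pi)$.
\end{itemize}
For $\pi=1$, the second alternative holds with $\zeta^\star(f,1)=(\sqrt f+\sqrt{1+f})^2$.
\end{theorem}

The idea of the proof is to add and subtract $\pi h(w)$:
\begin{equation}\label{eq:split}
\frac{\Rev(\pi)-\Rev(0)}{f}
=\underbrace{(1-\pi)h(x)+\pi h(w)-h(z)}_{G}\;-\;\pi\,\underbrace{\bigl(h(w)-h(y)\bigr)}_{L}.
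\end{equation}
Both terms have an economic meaning. If arrival were certain, the order $x-1$ would come from a trader with shock $(1+f)w^2$, and the JIT LP would cost the passive LPs $fL$ on this trader's business. The term $G$ is a gain due to uncertainty about arrival. The appendix shows that this gain never falls as the order grows, while the loss $L$ shrinks until it becomes negative.

\section{Conclusion}

In the baseline model of \citet{CJZ}, the existence of the threshold and its value under certain arrival follow from the same decomposition. The proof also gives a bound that is uniform in $\pi$: crowding out requires an equilibrium order size $\mu<2f+2\sqrt{f(1+f)}$. We have not treated their extensions to two-tiered fees and competing JIT LPs.

\appendix

\section{Proofs}

\subsection{Change of Variables}\label{sec:vars}

Write $k=\sqrt{1+f}$, so that $y=\sqrt x/k$. By \eqref{eq:vars}, the functions $y$, $w$, and $z$ are continuous, strictly increasing, and unbounded on $x\geq1$, and they exceed $1$ when $x>k^2$. Their ratios satisfy
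\[
\frac{y^2}{w^2}=\frac{\sqrt x+1/\sqrt x}{2k},\qquad
\frac{x^2}{w^2}=\frac{k\sqrt x\,(x+1)}{2},\qquad
\frac{x^2}{z^2}=1-\pi+\pi\frac{x^2}{w^2},\qquad
\frac{w^2}{z^2}=(1-\pi)\frac{w^2}{x^2}+\pi.
\]
Hence $y/w$ is increasing, $x/w>1$ is increasing, $x/z\geq1$ is nondecreasing, and $w/z\leq1$ is nonincreasing.

\subsection{Proof of Proposition \ref{prop:eq}}

Fix an order $\mu=x-1>0$. Choosing $\nu\geq0$ amounts to choosing $v=1+\mu/(1+\nu)\in(1,x]$. The output is then $\mu/v$, and the passive LPs' share is $(v-1)/\mu$. They therefore earn $f(v-1)(1+1/v)=fh(v)$, while
\[
u_J=(x-v)\left(k^2-\frac1v\right)=k^2x+1-k^2\left(v+\frac{y^2}{v}\right).
\]
This expression strictly increases for $0<v\leq y$ and strictly decreases for $v\geq y$. If $x>k^2$, then $1<y<x$, so $v=y$ is the unique best response. If $x\leq k^2$, there is no best response, and every deposit gives $v>1\geq y$.

It follows that the trader's utility is at most
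\[
U(x)=(x-1)\left(\frac{1-\pi}{x}+\frac{\pi}{y}-\frac{k^2}{\zeta_U}\right)
\]
for all $x\geq1$, with equality for $x>k^2$. The derivative of $(x-1)/y$ is $(x+1)/(2xy)=1/w^2$, so $U'(x)=1/z^2-k^2/\zeta_U$, which is strictly decreasing. At $x=k^2$,
\[
\frac1{z^2}=\frac{1-\pi}{(1+f)^2}+\frac{\pi(2+f)}{2(1+f)}=\frac{k^2}{\underline{\zeta}(f,\pi)}.
\]
Thus $\zeta_U=k^2z^2$ is the asserted bijection. For $\zeta_U>\underline{\zeta}(f,\pi)$, its solution $x>k^2$ is the unique maximizer of $U$, and hence of the trader's utility. Since $v=x$ when the JIT LP is absent and $v=y$ when it is present, the formula for $\Rev(\pi)$ follows.

At arrival probability $0$, the same trader maximizes $\mu/(1+\mu)-\mu/z^2$, where $z=\sqrt{\zeta_U}/k>1$ is fixed. The unique maximizer is $\mu=z-1$, so $\Rev(0)=fh(z)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Proposition \ref{prop:eq} and \eqref{eq:split}, we must determine the sign of $G-\pi L$ as a function of $x>k^2$.

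\paragraph{Factoring $G$.} Let $\kappa=(1+xw)/(x+w)$. Expanding the product below and using $\kappa(x+w)-xw=1$ gives, for all $u>0$,
\[
h(u)+\left(\frac xu-1\right)\left(1-\frac wu\right)(u+\kappa)=x+w-\kappa-\frac{xw\kappa}{u^2}.
\]
The right side is affine in $1/u^2$. By \eqref{eq:vars}, its value at $u=z$ is therefore the average, with weights $1-\pi$ and $\pi$, of its values at $u=x$ and $u=w$. The left side shows that those two values are $h(x)$ and $h(w)$. Hence
\begin{equation}\label{eq:G}
G=\left(\frac xz-1\right)\left(1-\frac wz\right)(z+\kappa).
\end{equation}
For $x,w>1$, the quantity $\kappa=w-(w^2-1)/(x+w)$ increases in $x$ with $w$ fixed, and by symmetry it increases in $w$ with $x$ fixed. Together with Section \ref{sec:vars}, this shows that all three factors in \eqref{eq:G} are nonnegative and nondecreasing in $x$. So is $G$.

\paragraph{Factoring $L$.} By \eqref{eq:vars}, we have $2xy\,(y^{-2}-w^{-2})=2k\sqrt x-x-1=f-(\sqrt x-k)^2$. Using also $x=k^2y^2$, we obtain
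\begin{equation}\label{eq:L}
L=\left(\frac1{y^2}-\frac1{w^2}\right)\frac{y(1+wy)}{1+y/w}
=\Bigl[f-(\sqrt x-k)^2\Bigr]\cdot\frac{1/x+w/(k^2y)}{2(1+y/w)}.
\end{equation}
The last fraction is positive, and it is decreasing because $y/w$ is increasing. The bracket is strictly decreasing on $x>k^2$ and vanishes at $\bar x=(k+\sqrt f)^2$. Hence $L$ strictly decreases to $0$ on $(k^2,\bar x]$ and is negative for $x>\bar x$.

\paragraph{The Threshold.} The continuous function $G-\pi L$ is thus strictly increasing on $(k^2,\bar x]$ and nonnegative on $[\bar x,\infty)$. The set on which it is nonnegative is therefore either all of $(k^2,\infty)$ or a ray $[x^\star,\infty)$ with $k^2<x^\star\leq\bar x$. Under the increasing bijection $\zeta_U=k^2z^2$, these are the two alternatives of the theorem.

If $\pi=1$, then $z=w$ and $G=0$, so the second alternative holds with $x^\star=\bar x$. At this point $L=0$, so $z=w=y$, and
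\[
\zeta^\star(f,1)=k^2y^2=\bar x=\bigl(\sqrt f+\sqrt{1+f}\bigr)^2.
\]
This completes the proof. \qed

\end{document}
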